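\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{condition}{Condition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Reg}{\mathcal{R}_\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
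\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof that Euclidean Rerandomization is Minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\em A rerandomized experiment redraws the treatment assignment until a measure of covariate imbalance, usually a quadratic form, is small. Schindl and Branson showed that, as the acceptance probability tends to zero, the squared Euclidean distance and its multiples are exactly the quadratic forms that minimize the worst-case excess variance over an oracle design. Their proof expands the covariance matrix produced by each competing form. We give a one-page proof that never computes this matrix. Among regions of equal probability, the ball gives the covariance matrix with the smallest trace, and a small ball divides that trace almost equally among directions. The same comparison gives uniqueness, and it covers singular and nonsingular forms together. Because the resulting bound is uniform, competing forms may also vary with the acceptance probability.}
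\end{abstract}

\section{Introduction}

Random assignment balances covariates on average, but a particular assignment can be badly imbalanced. Rerandomization discards such assignments before the experiment begins. \citet{morgan2012} formalized the procedure with the Mahalanobis distance as the measure of imbalance, and \citet{li2018} developed its large-sample theory. Later proposals use other quadratic forms $\bv^T\bA\bv$ in the vector $\bv$ of covariate mean differences \citep{lu2023,liu2025}. The best matrix $\bA$ depends on how the covariates predict the outcome, which is rarely known at the design stage.

\citet{schindl2024} studied all positive semi-definite choices of $\bA$ together. Their main result, Theorem~6 of that paper, compares each choice with an oracle who knows the regression coefficients of the outcome on the covariates. As the acceptance probability tends to zero, the worst-case excess variance is minimized by the multiples of the identity matrix and by no other matrix. To prove this, they find the leading term of the covariance matrix under every positive-definite $\bA$, using an expansion of \citet{lu2023}, and then optimize over $\bA$. Singular matrices need a second argument.

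In this paper we reprove the theorem, including uniqueness, by comparing acceptance regions directly. Any region with the same probability as the Euclidean ball is obtained from it by trading points near the origin for points farther away. This raises the trace of the covariance matrix. Since the covariance matrix of a small ball is nearly a multiple of the identity, a larger trace forces a larger top eigenvalue, and the top eigenvalue governs the worst case. The only outside theorem we use is the finite population central limit theorem, which is also the starting point of the original proof.

Like the original, our result concerns a fixed number of covariates, with the sample size tending to infinity before the acceptance probability tends to zero. Finite-sample minimaxity among all designs is a different problem, which rerandomization does not in general solve \citep{kallus2020}.

Section~\ref{sec:notation} sets up the problem, and Section~\ref{sec:review} describes the existing proof and the ideas we borrow. Section~\ref{sec:main} states the results and Section~\ref{sec:discussion} discusses them. All proofs are in the supplementary material; the new argument is in Section~\ref{sec:mainproof}.

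\section{Notation}\label{sec:notation}

There are $n$ units with fixed, centered covariates $\bX_i\in\mathbb{R}^d$ and fixed potential outcomes $Y_i(1),Y_i(0)$. Complete randomization treats a uniformly chosen set of $n_1$ units. Write $\tau$ for the average of $Y_i(1)-Y_i(0)$, and $\widehat\tau$ and $\widehat{\bm\tau}_{\bX}$ for the treatment-minus-control differences in outcome means and covariate means. We assume throughout the usual regularity conditions, listed as Condition~\ref{cond} in the supplementary material. Under them,
\[
\sqrt n\,(\widehat\tau-\tau,\ \widehat{\bm\tau}_{\bX})\ \xrightarrow{\ d\ }\ (\bbeta^T\bxi+\varepsilon,\ \bxi),\qquad \bxi\sim\mathcal N(\mathbf 0,\bS),
\]
where $\bS$ is positive-definite, $\bbeta$ is a vector of projection coefficients, and $\varepsilon$ is a centered Gaussian variable independent of $\bxi$.

The letter $\bA$ always denotes a nonzero, symmetric, positive semi-definite $d\times d$ matrix, and $Q_{\bA}(\bv)=\bv^T\bA\bv$. Given an acceptance probability $\alpha\in(0,1)$, choose $a$ so that $\Prob(Q_{\bA}(\bxi)\le a)=\alpha$. An assignment is accepted when $Q_{\bA}(\sqrt n\,\widehat{\bm\tau}_{\bX})\le a$. Positive multiples of $\bA$ give the same design, and $\bA=\Id$ is called Euclidean Rerandomization. As we verify in Section~\ref{sec:asymptotic},
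\begin{equation}\label{eq:variance}
\lim_{n\to\infty}\Var\big(\sqrt n(\widehat\tau-\tau)\mid Q_{\bA}(\sqrt n\,\widehat{\bm\tau}_{\bX})\le a\big)=\bbeta^T\bC_{\bA}\bbeta+\Var(\varepsilon),
\end{equation}
where $\bC_{\bA}=\E[\bxi\bxi^T\mid Q_{\bA}(\bxi)\le a]$.

The oracle uses $\bA^*=\bbeta\bbeta^T$ with the same $\alpha$. The term $\Var(\varepsilon)$ cancels when two designs are compared. Hence, for a fixed $c>0$, the criterion of \citet{schindl2024} is
\[
\Reg(\bA)=\sup_{0<\|\bbeta\|<c}\big|\bbeta^T\bC_{\bA^*}\bbeta-\bbeta^T\bC_{\bA}\bbeta\big|,
\]
which we call the regret of $\bA$. Here $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues.

\section{Review of Existing Arguments}\label{sec:review}

\subsection{Expanding the Covariance Matrix}

The only earlier proof we know is that of \citet{schindl2024}, which has five ingredients. It expresses $\bC_{\bA}$ through the eigenvectors of $\bS^{1/2}\bA\bS^{1/2}$ and the factors
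\begin{equation}\label{eq:nu}
\nu_j=\E\Big[Z_j^2\ \Big|\ \sum_{\ell=1}^d\eta_\ell Z_\ell^2\le a\Big],
\end{equation}
where the $\eta_\ell$ are the eigenvalues of that matrix and the $Z_\ell$ are independent standard normal variables. It imports from \citet{lu2023} a small-$\alpha$ expansion of each $\nu_j$, valid for fixed positive-definite $\bA$. It bounds the oracle's variance through a formula for truncated Gamma means and a series expansion. It minimizes the leading term with a determinant inequality. Finally, it excludes singular matrices separately. Our proof replaces the third ingredient with a one-line bound, and the other four with a single comparison against the ball.

\subsection{Exchange Arguments}

Among events of a given probability, a sublevel set of a function minimizes the conditional mean of that function. This is the exchange argument of \citet{neyman1933}, known in analysis as the bathtub principle \citep[Theorem~1.14]{lieb2001}. Versions with a remainder term are also well known; see, for example, \citet{mazari2021}. \citet{liu2025} use the principle to show that the Bayes-optimal rerandomization criterion is the quadratic form given by the prior second moment of $\bbeta$. Their result, taken at an isotropic prior, gives $\tr\bC_{\bA}\ge\tr\bC_{\Id}$ and is the closest precursor of our proof. \citet{zhong2024} use related ideas to study admissibility, and \citet{schindl2024} use the same exchange argument to prove that $\bA^*$ is optimal when $\bbeta$ is known.

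We also rely on the classical idea that a Bayes rule with constant risk is minimax \citep{hodges1950}. Our contribution is to combine these ideas for the present problem and to obtain uniqueness from the remainder in the exchange argument.

\section{Minimax Optimality of Euclidean Rerandomization}\label{sec:main}

\subsection{The Main Result}

When $d=1$, every $\bA$ is a multiple of the identity and there is nothing to prove, so let $d\ge2$. We measure how far $\bA$ is from a multiple of the identity by
\[
h(\bA)=\frac16\left(1-\sqrt{\frac{\lambda_{\min}(\bA)}{\lambda_{\max}(\bA)}}\right).
\]
This number lies in $[0,1/6]$ and vanishes exactly when $\bA\propto\Id$.

\begin{theorem}\label{thm:main}
As $\alpha\to0$, the quantity $\alpha^{-2/d}\Reg(\Id)$ has a finite positive limit, and
\[
\frac{\Reg(\bA)}{\Reg(\Id)}\ \ge\ 1+h(\bA)^{d+1}-O(\alpha^{2/d})
\]
uniformly over all nonzero positive semi-definite $\bA$.
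\end{theorem}

The term $h(\bA)^{d+1}$ has a geometric meaning. Rescale so that the Euclidean acceptance region is the unit ball. The region of $\bA$ must then either omit a ball of radius $h(\bA)$ lying inside the unit ball, or include one lying outside it. That small ball has relative volume $h(\bA)^d$ and is at distance $h(\bA)$ from the unit sphere.

Part (i) of the following corollary is Theorem~6 of \citet{schindl2024}. Part (ii) goes beyond their comparison of fixed matrices.

\begin{corollary}\label{cor:minimax}
\leavevmode
\begin{enumerate}
\item[(i)] The asymptotically minimax matrices are exactly the multiples of the identity:
\[
\argmin_{\bA}\ \liminf_{\alpha\to0}\alpha^{-2/d}\Reg(\bA)=\{\omega\Id:\omega>0\}=\{\bA:\bS^{1/2}\bA\bS^{1/2}\propto\bS\}.
\]
The same holds with $\limsup$. Every other fixed $\bA$ satisfies $\Reg(\bA)>\Reg(\Id)$ for all sufficiently small $\alpha$.
\item[(ii)] As $\alpha\to0$, we have $\inf_{\bA}\Reg(\bA)=\{1-O(\alpha^{2/d})\}\Reg(\Id)$. Moreover, any matrices $\bA_\alpha$ with $\Reg(\bA_\alpha)\le\{1+o(1)\}\Reg(\Id)$ satisfy $\bA_\alpha/\|\bA_\alpha\|_{\op}\to\Id$. This applies in particular to exact minimizers of $\Reg$.
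\end{enumerate}
\end{corollary}

The next two subsections contain complements that are not needed for these results.

\subsection{Consequences for Covariate Balance}

\citet[Theorems~2 and~3]{schindl2024} also show that $\Id$ minimizes $\|\bC_{\bA}\|_F$ and that the Mahalanobis choice $\bS^{-1}$ minimizes $\sum_j\nu_j$, each up to an error $o(\alpha^{2/d})$. Both follow from the exchange argument. The second needs no error term, and can be viewed as a case of the Bayes optimality result of \citet{liu2025}.

\begin{corollary}\label{cor:balance}
Uniformly in $\bA$, we have $\|\bC_{\Id}\|_F\le\|\bC_{\bA}\|_F+O(\alpha^{4/d})$ as $\alpha\to0$. For every $\alpha\in(0,1)$, the factors in \eqref{eq:nu} satisfy $\sum_j\nu_j\ge d\,\Prob(\chi^2_{d+2}\le q)/\alpha$, where $q$ is the $\alpha$-quantile of $\chi^2_d$, with equality when $\bA=\bS^{-1}$.
\end{corollary}

\subsection{Fixed Acceptance Probability}

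One might read the minimax theorem as saying that $\Id$ minimizes $\Reg$ exactly once $\alpha$ is small enough. That reading is false in general, so the theorem has to be understood as a limit statement, as in Corollary~\ref{cor:minimax}.

\begin{proposition}\label{prop:sharp}
Suppose $d\ge3$ and $\bS$ is not a multiple of $\Id$. There are a constant $\kappa>0$ and positive-definite matrices $\bA_\alpha$ such that $\Reg(\bA_\alpha)\le(1-\kappa\alpha^{2/d})\Reg(\Id)$ for all sufficiently small $\alpha$.
\end{proposition}

In particular, the order of the error in Theorem~\ref{thm:main} cannot be improved in general.

\section{Discussion and Conclusion}\label{sec:discussion}

Euclidean Rerandomization is asymptotically minimax because it is best on average over the directions of $\bbeta$ and performs almost equally well in all of them. The shape of the competing region enters our proof only in the step that gives uniqueness. The other steps therefore show that the ball is asymptotically minimax among all centrally symmetric acceptance regions in the Gaussian limit, whether or not they come from a quadratic form.

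The margin $h(\bA)^{d+1}$ is enough to identify the minimizers, but it is numerically crude. The expansion of \citet{lu2023} remains the appropriate tool when one wants the exact limiting regret of a particular positive-definite matrix.

\begin{thebibliography}{99}

\bibitem[Hodges and Lehmann(1950)]{hodges1950}
J.~L. Hodges and E.~L. Lehmann. Some problems in minimax point estimation. \emph{Annals of Mathematical Statistics}, 21:182--197, 1950.

\bibitem[Kallus(2020)]{kallus2020}
N.~Kallus. On the optimality of randomization in experimental design: How to randomize for minimax variance and design-based inference. arXiv:2005.03151, 2020.

\bibitem[Li and Ding(2017)]{li2017}
X.~Li and P.~Ding. General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association}, 112:1759--1769, 2017.

\bibitem[Li et~al.(2018)]{li2018}
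X.~Li, P.~Ding, and D.~B. Rubin. Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proceedings of the National Academy of Sciences}, 115:9157--9162, 2018.

\bibitem[Lieb and Loss(2001)]{lieb2001}
E.~H. Lieb and M.~Loss. \emph{Analysis}. American Mathematical Society, second edition, 2001.

\bibitem[Liu et~al.(2025)]{liu2025}
Z.~Liu, T.~Han, D.~B. Rubin, and K.~Deng. A Bayesian criterion for rerandomization. \emph{Journal of the American Statistical Association}, 2025. doi:10.1080/01621459.2025.2507432. See Theorem~3 of arXiv:2303.07904.

\bibitem[Lu et~al.(2023)]{lu2023}
X.~Lu, T.~Liu, H.~Liu, and P.~Ding. Design-based theory for cluster rerandomization. \emph{Biometrika}, 110:467--483, 2023. arXiv:2207.02540.

\bibitem[Mazari(2021)]{mazari2021}
I.~Mazari. Quantitative estimates for parabolic optimal control problems under $L^\infty$ and $L^1$ constraints in the ball: Quantifying parabolic isoperimetric inequalities. arXiv:2102.05341, 2021.

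\bibitem[Morgan and Rubin(2012)]{morgan2012}
K.~L. Morgan and D.~B. Rubin. Rerandomization to improve covariate balance in experiments. \emph{Annals of Statistics}, 40:1263--1282, 2012.

\bibitem[Neyman and Pearson(1933)]{neyman1933}
J.~Neyman and E.~S. Pearson. On the problem of the most efficient tests of statistical hypotheses. \emph{Philosophical Transactions of the Royal Society A}, 231:289--337, 1933.

\bibitem[Schindl and Branson(2024)]{schindl2024}
K.~Schindl and Z.~Branson. A unified framework for rerandomization using quadratic forms. arXiv:2403.12815, first posted 2024. Theorem numbers refer to the revised version.

\bibitem[Zhong and Rubin(2024)]{zhong2024}
Z.~Zhong and D.~B. Rubin. Conditionally affinely invariant rerandomization and its admissibility. arXiv:2402.11336, 2024.

\end{thebibliography}

\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{description}
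\item[Section~\ref{sec:asymptotic}:] The regularity conditions and the passage to the Gaussian limit.
\item[Section~\ref{sec:proofs}:] Proofs of Theorem~\ref{thm:main}, Corollaries~\ref{cor:minimax} and~\ref{cor:balance}, and Proposition~\ref{prop:sharp}.
\end{description}

\section{Asymptotic Theory}\label{sec:asymptotic}

The reduction in this section is standard \citep{li2018}. We include it for completeness.

\begin{condition}\label{cond}
As $n\to\infty$:
\begin{enumerate}
\item[(i)] $n_1/n$ has a limit in $(0,1)$;
\item[(ii)] the finite population covariance matrix of $(Y_i(1),Y_i(0),\bX_i)$ converges, and the covariate block of its limit is positive-definite;
\item[(iii)] $\max_i\|\bX_i\|^2/n\to0$ and $\max_i|Y_i(w)-\bar Y(w)|^2/n\to0$ for $w=0,1$, where $\bar Y(w)$ is the mean of the $Y_i(w)$.
\end{enumerate}
\end{condition}

Put $(T_n,\bxi_n)=\sqrt n(\widehat\tau-\tau,\widehat{\bm\tau}_{\bX})$. The finite population central limit theorem \citep[Theorems~3 and~5]{li2017} states that, under complete randomization and Condition~\ref{cond}, this vector has mean zero, its covariance matrix converges, and it converges in distribution to a centered Gaussian vector $(T,\bxi)$ with the limiting covariance matrix. With $\bS=\Cov(\bxi)$ and $\bbeta=\bS^{-1}\Cov(\bxi,T)$, the residual $\varepsilon=T-\bbeta^T\bxi$ is independent of $\bxi$.

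Since $Q_{\bA}(\bxi)$ has no atoms, $T_n^k\,\ind\{Q_{\bA}(\bxi_n)\le a\}$ converges in distribution to $T^k\,\ind\{Q_{\bA}(\bxi)\le a\}$ for $k=0,1,2$. The expectations also converge, because $\E T_n^2\to\E T^2$ and weak convergence make $T_n^2$ uniformly integrable. The limit in \eqref{eq:variance} is therefore $\Var(\bbeta^T\bxi+\varepsilon\mid Q_{\bA}(\bxi)\le a)$. By symmetry $\bxi$ has conditional mean zero, and \eqref{eq:variance} follows.

\section{Proofs from the Main Text}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
The regret is proportional to $c^2$ and is unchanged by rescaling $\bA$, so take $c=1$ and $\lambda_{\max}(\bA)=1$. Write $h=h(\bA)$. Define $r$ by $\Prob(\|\bxi\|\le r)=\alpha$, so that $r\to0$ as $\alpha\to0$. The constants in all $O(\cdot)$ terms depend only on $d$ and $\bS$.

We measure imbalance in units of $r$. Let $f$ be the density of $\bxi$, let $B$ be the closed unit ball with volume $|B|$, and put $g(\by)=r^df(r\by)/\alpha$ and $K=\{\by:Q_{\bA}(r\by)\le a\}$. Then
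\[
\int_Kg=\int_Bg=1,\qquad \bC_{\bA}=r^2\int_K\by\by^Tg(\by)\,d\by,\qquad \bC_{\Id}=r^2\int_B\by\by^Tg(\by)\,d\by.
\]

\medskip\noindent\emph{Step 1: The ball treats all directions almost equally.}
For $\|\by\|\le2$ we have $f(r\by)=f(\mathbf 0)\{1+O(r^2)\}$. Since $\int_Bg=1$, this gives
\begin{equation}\label{eq:flat}
\alpha=f(\mathbf 0)|B|\,r^d\{1+O(r^2)\}\qquad\text{and}\qquad g(\by)=\frac{1+O(r^2)}{|B|}\quad\text{for }\|\by\|\le2.
\end{equation}
By rotation invariance, the uniform distribution on $B$ has second moment matrix $b\Id$ for some $0<b\le1/d$. Hence
\begin{equation}\label{eq:ball}
\bC_{\Id}=br^2\Id+O(r^4).
\end{equation}

\medskip\noindent\emph{Step 2: The oracle term is negligible.}
Define $z$ by $\Prob(|\mathcal N(0,1)|\le z)=\alpha$, so that $z=O(\alpha)=O(r^d)$. The oracle accepts when $(\bbeta^T\bxi)^2\le z^2\bbeta^T\bS\bbeta$. Thus $0\le\bbeta^T\bC_{\bA^*}\bbeta\le z^2\|\bS\|_{\op}$ whenever $0<\|\bbeta\|<1$, and
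\begin{equation}\label{eq:regret}
\Reg(\bA)=\lambda_{\max}(\bC_{\bA})+O(r^{2d}).
\end{equation}
As $d\ge2$, we obtain $\Reg(\Id)=br^2+O(r^4)$. With \eqref{eq:flat}, this proves the first claim.

\medskip\noindent\emph{Step 3: Leaving the ball increases the trace.}
Because $\int_Kg=\int_Bg$, we may subtract $1$ from $\|\by\|^2$ when comparing traces:
\begin{equation}\label{eq:exchange}
\frac{\tr\bC_{\bA}-\tr\bC_{\Id}}{r^2}=\int_{K\setminus B}(\|\by\|^2-1)\,g(\by)\,d\by+\int_{B\setminus K}(1-\|\by\|^2)\,g(\by)\,d\by.
\end{equation}
Both integrands are nonnegative.

\medskip\noindent\emph{Step 4: The right side of \eqref{eq:exchange} is at least $h^{d+1}-O(r^2)$.}
We may assume $h>0$. The function $N(\by)=\|\bA^{1/2}\by\|$ is $1$-Lipschitz, and $K=\{N\le t\}$ with $t=\sqrt a/r$. Take unit eigenvectors $\bu$ and $\bv$ for the largest and smallest eigenvalues of $\bA$, so that $N(\bu)=1$ and $N(\bv)=1-6h$. Let $U$ and $V$ be the open balls of radius $h$ centered at $(1-2h)\bu$ and $(1+2h)\bv$. At these centers $N$ equals $1-2h$ and $(1+2h)(1-6h)\le1-4h$, respectively. Therefore
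\begin{align*}
\|\by\|<1-h\quad&\text{and}\quad N(\by)>1-3h\qquad\text{for }\by\in U,\\
1+h<\|\by\|<2\quad&\text{and}\quad N(\by)<1-3h\qquad\text{for }\by\in V.
\end{align*}
If $t\le1-3h$, then $U\subset B\setminus K$. Otherwise $V\subset K\setminus B$. Each of the two balls has volume $h^d|B|$, and $\big|\|\by\|^2-1\big|>h$ on each. The bound now follows from \eqref{eq:flat}.

\medskip
Finally, $\lambda_{\max}(\bC_{\bA})\ge\tr(\bC_{\bA})/d$. Combining \eqref{eq:regret}, Step~4, \eqref{eq:ball} and $1/d\ge b$ gives
\[
\Reg(\bA)\ \ge\ \frac{\tr\bC_{\Id}+h^{d+1}r^2}{d}-O(r^4)\ \ge\ br^2(1+h^{d+1})-O(r^4).
\]
Dividing by $\Reg(\Id)=br^2+O(r^4)$ and using $r^2=O(\alpha^{2/d})$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
Positive multiples of $\Id$ have regret $\Reg(\Id)$. Any other $\bA$ has $h(\bA)>0$, so Theorem~\ref{thm:main} gives $\liminf\Reg(\bA)/\Reg(\Id)>1$. Since $\alpha^{-2/d}\Reg(\Id)$ has a finite positive limit and $\bS$ is invertible, (i) follows. The first claim in (ii) follows from $h\ge0$ and the uniformity in Theorem~\ref{thm:main}. For the second, the theorem forces $h(\bA_\alpha)\to0$, so every eigenvalue of $\bA_\alpha/\|\bA_\alpha\|_{\op}$ tends to $1$.
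\end{proof}

\subsection{Proof of Corollary~\ref{cor:balance}}

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eq:exchange} and \eqref{eq:ball},
\[
\|\bC_{\bA}\|_F\ge\frac{\tr\bC_{\bA}}{\sqrt d}\ge\frac{\tr\bC_{\Id}}{\sqrt d}=\|\bC_{\Id}\|_F+O(r^4),
\]
and $r^4=O(\alpha^{4/d})$. For the second claim, let $S=\sum_jZ_j^2$ and let $F$ be the conditioning event in \eqref{eq:nu}, which has probability $\alpha$. The product $(S-q)(\ind_F-\ind\{S\le q\})$ is nonnegative. Taking expectations gives $\sum_j\nu_j=\E[S\mid F]\ge\E[S\mid S\le q]$, with equality when all $\eta_\ell$ equal $1$. The last expectation is $d\,\Prob(\chi^2_{d+2}\le q)/\alpha$, because $x$ times the $\chi^2_d$ density at $x$ is $d$ times the $\chi^2_{d+2}$ density at $x$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Keep $c=1$, $r$, $g$ and $B$ as in Section~\ref{sec:mainproof}, and set
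\[
\bH=\frac{1}{d+4}\left(\frac{\tr\bS^{-1}}{d}\,\Id-\bS^{-1}\right),\qquad \bA_\alpha=\exp(r^2\bH).
\]
The symmetric matrix $\bH$ is nonzero and has trace zero. Hence $\theta=\lambda_{\max}(\bH)>0$ and $\det\bA_\alpha=1$.

We first refine \eqref{eq:ball}. For $\by$ uniform on $B$ and symmetric $\bM$, the standard moment formulas are
\[
\E[\by\by^T]=\frac{\Id}{d+2},\qquad \E[(\by^T\bM\by)\,\by\by^T]=\frac{(\tr\bM)\Id+2\bM}{(d+2)(d+4)}.
\]
On $B$ we have $g(\by)=g(\mathbf 0)\{1-r^2\by^T\bS^{-1}\by/2+O(r^4)\}$. Collecting the multiples of $\Id$ gives a scalar $m=r^2/(d+2)+O(r^4)$ such that
\[
\bC_{\Id}=m(\Id+r^2\bH)+O(r^6)=m\bA_\alpha+O(r^6).
\]

Next, the rescaled acceptance region of $\bA_\alpha$ is $K=s\bA_\alpha^{-1/2}B$ for some $s>0$. It lies between two centered balls with radii $s\{1+O(r^2)\}$, and $\int_Kg=\int_Bg$ with $g>0$, so $s=1+O(r^2)$. Because $\log g(\by)=\log g(\mathbf 0)-r^2\by^T\bS^{-1}\by/2$, it follows that
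\[
g(s\bA_\alpha^{-1/2}\by)=g(\by)\{1+O(r^4)\}\qquad\text{for }\by\in B.
\]
Changing variables in $\int_Kg=1$ now gives $s^d=1+O(r^4)$. The same change of variables in the second moment gives
\[
\bC_{\bA_\alpha}=\bA_\alpha^{-1/2}\bC_{\Id}\bA_\alpha^{-1/2}+O(r^6)=m\Id+O(r^6).
\]

Since $d\ge3$, equation \eqref{eq:regret} yields $\Reg(\bA_\alpha)=m+O(r^6)$ and $\Reg(\Id)=me^{\theta r^2}+O(r^6)$. Their ratio is $1-\theta r^2+O(r^4)$, and the claim follows from \eqref{eq:flat}.
\end{proof}

\end{document}
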